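# Optimal classical access structures of ramp secret sharing with quantum shares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how efficiently arbitrary quantum states can share a classical secret when the requirements on a set of participants depend only on its size. First, for every rational-valued prescription of the information held by sets of each size, we give a formula for the minimum ratio of share size to secret size. Randomized stabilizer schemes with sufficiently large shares attain it. Second, we determine the optimal asymptotic rate of ramp schemes with 1-qubit shares and vanishing error. In particular, an explicit scheme stores an $n$-bit secret in $n$ qubits and hides it, with error $\varepsilon$, from any $n/2-O(1+\log(1/\varepsilon))$ participants. The Gilbert–Varshamov-type bound of Matsumoto guarantees roughly 19% of the participants, with no error. Third, we show that this 19% is the exact asymptotic limit when the adversary chooses shares in superposition, and that stabilizer codes cannot reach that limit. We also find the optimal rate against such an adversary for every attacked fraction, with vanishing error and reconstruction from all $n$ undisturbed shares.

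## 1 Introduction

In secret sharing, a dealer hands out shares so that *qualified* sets of participants can recover a secret and *forbidden* sets learn nothing about it. A *ramp* scheme saves storage by allowing *intermediate* sets, which learn part of the secret. Quantum shares can save more, even when the secret is classical. Gottesman [6] used superdense coding to halve the shares of the $r$-out-of-$n$ threshold scheme for $n\le 2r-2$, and asked when else this is possible.

Matsumoto [14] computed the information held by every set of participants in a scheme built from a stabilizer code. He also proved a Gilbert–Varshamov-type bound, by which an $n$-bit secret can be stored in $n$ qubits with all sets of up to $(\tau_*-o(1))n$ participants forbidden. Here $\tau_*\approx0.1893$ solves

$$H(\tau_*)=1,\qquad H(\tau)=-\tau\log_2\tau-(1-\tau)\log_2(1-\tau)+\tau\log_2 3 .$$

Randomized stabilizer encodings and further ramp constructions followed in [8,15]. These results describe what stabilizer codes achieve. The question addressed here is what the best quantum scheme achieves.

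For classical shares, the corresponding question is settled. The minimum share size is known for every *uniform* access function, which prescribes the information of a set according to its size [5,20]. The capacity of 1-bit shares with vanishing error is also known [12]. As far as we know, the quantum counterparts have not been determined. Coding theorems for secret sharing over a given classical–quantum broadcast channel appear in [18].

After fixing notations in Sect. 2, we prove the following.

- Section 3 gives the minimum share size for every rational-valued uniform access function, both for arbitrary encodings and for pure-state encodings such as those of [14].
- Section 4 treats 1-qubit shares. If $t$ shares are to reveal almost nothing and $r$ shares almost surely recover the secret, the optimal secret length is asymptotically
$$K(n,t,r)=\max\{r-t,\ 2r-\max(n,2t)\}. \tag{1}$$
For $t+r\ge n$, the construction is explicit and falls short of $K$ by an amount depending only on the error. The formula of Sect. 3 also remains valid asymptotically for 1-qubit shares.
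- Section 5 treats an adversary who accesses $\tau n$ shares chosen in superposition, where $\tau\le3/4$. With vanishing error and reconstruction from all undisturbed shares, the optimal rate is $\min\{1,2-H(\tau)\}$. At rate one the threshold is exactly $\tau_*$.

Section 6 lists what remains open.

Several ideas come from earlier work. Decomposing a uniform access function into ramps is the method of [5,20], and symmetric quantum entropy functions were described by Pippenger [16]. It is known that small errors can improve quantum secret sharing [2], and that random states have nearly maximally mixed marginals [9]. Our explicit states are binary relatives of Alltop's sequences [1]. Superposition attacks on classical shares were introduced in [3]. The random coding in Sect. 5 is close to the theorem of Ma, Tan and Wu [13] that random codes approximately attain the quantum Hamming bound; see also [4,10] for related questions on approximate correction and secrecy.

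## 2 Notations

Logarithms are to base 2, $x^+=\max(x,0)$, and $S$ is the von Neumann entropy. The trace distance is $\frac12\|\rho-\rho'\|_1$. A Pauli operator on qubits is a tensor product of $I,X,Y,Z$, and its weight is the number of factors other than $I$.

A *scheme* assigns to each secret $m$ a density matrix $\rho_m$ on $n$ finite-dimensional shares. It is *pure* if every $\rho_m$ is pure. The secret is uniform on $2^k$ values, where $k$ need not be an integer, and $\bar\rho$ is the average of the $\rho_m$. The *share size* $s$ is the logarithm of the largest share dimension. As in [14], the information of $A\subseteq\{1,\dots,n\}$ is the Holevo information

$$\chi(A)=S(\bar\rho^A)-\mathbf E_m S(\rho_m^A),$$

where the superscript denotes the reduced state.

**Definition 1** A *uniform access function* is a nondecreasing $\Phi:\{0,\dots,n\}\to[0,1]$ with $\Phi(0)=0$ and $\Phi(n)=1$. A scheme *realizes* $\Phi$ if $\chi(A)=k\Phi(|A|)$ for every $A$.

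**Definition 2** A set $A$ is *$\varepsilon$-forbidden* if the states $\rho_m^A$ are pairwise within trace distance $\varepsilon$. It is *$\varepsilon$-qualified* if some measurement on $A$ returns $m$ with probability at least $1-\varepsilon$ for every $m$. A *$(t,r,\varepsilon)$-scheme* has all sets of size $t$ $\varepsilon$-forbidden and all sets of size $r$ $\varepsilon$-qualified.

The Holevo bound with Fano's inequality, and the continuity bound [19, Lemma 2], give respectively

$$\chi(A)\ge(1-\varepsilon)k-1\ \text{ if $A$ is $\varepsilon$-qualified},\qquad \chi(A)\le\varepsilon k+2\ \text{ if $A$ is $\varepsilon$-forbidden}. \tag{2}$$

The second bound holds for any $2^k$ equiprobable states that are pairwise within trace distance $\varepsilon$.

Let $p$ be a prime, and let $P_A$ denote projection onto the coordinates of $A$. Let $C_{\max}\subset\mathbf F_p^{2n}$ equal its symplectic dual, with stabilizer state $|\xi\rangle$. We use the following consequence of [14, Lemma 11].

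**(∗)** The reduced states on $A$ of $X(\mathbf a)Z(\mathbf b)|\xi\rangle$ and $X(\mathbf a')Z(\mathbf b')|\xi\rangle$ are equal if $P_A(\mathbf a-\mathbf a'|\mathbf b-\mathbf b')\in P_A(C_{\max})$. Otherwise their supports are orthogonal.

## 3 Minimum share size for a uniform access function

For a real sequence $\Phi(0)=0,\Phi(1),\dots,\Phi(n)$, put $\Delta_0=0$ and $\Delta_j=\Phi(j)-\Phi(j-1)$. Define

$$u_t=(\Delta_{t+1}-\Delta_t)^+\quad(0\le t<n),\qquad u_n=0,\qquad T_j=\sum_{t<j}u_t,$$

$$\sigma(\Phi)=\frac12\max_{1\le j\le n}(T_j+T_{n+1-j}),\qquad \sigma_{\rm pure}(\Phi)=\frac12\sum_{t=0}^n\max(u_t,u_{n-t}).$$

With classical shares, the minimum of $s/k$ for a rational-valued uniform access function is $T_n$ [5,20].

**Theorem 3** *Let $\Phi$ be a rational-valued uniform access function. The minimum of $s/k$ over all schemes realizing $\Phi$ is $\sigma(\Phi)$. The minimum over pure schemes is $\sigma_{\rm pure}(\Phi)$. Both are attained by stabilizer schemes, randomized in the first case.*

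We give two examples and two lemmas before the proof.

**Example 4** For the $r$-out-of-$n$ threshold, the only nonzero $u_t$ is $u_{r-1}=1$. Hence $\sigma=1/2$ if $n\le2r-2$, and $\sigma=1$ otherwise. Outside Gottesman's range, quantum shares do not improve the optimal ratio at all. Pure schemes improve it only when $n=2r-2$.

**Example 5** Let $n=4$ and $\Phi=(0,0,\frac12,\frac12,1)$. One way to realize it is to share one symbol 2-out-of-4 and a second symbol 4-out-of-4. Classical shares need two symbols each, and two separate optimal quantum schemes need $3/2$ qudits. Theorem 3 gives one qudit, so the second symbol costs nothing.

**Lemma 6** *For any scheme, let $\bar\chi(j)$ be the average of $\chi(A)$ over $|A|=j$. Then*

$$s\ge\sigma(\bar\chi),\qquad \bar\chi(r)-\bar\chi(t)\le sK(n,t,r)\quad(0\le t<r\le n).$$

*If the scheme is pure, then $s\ge\sigma_{\rm pure}(\bar\chi)$.*

**Proof** Average over all pairs $(i,A)$ with $|A|=j-1$ and $i\notin A$. Let $a_j$ be the average of the conditional entropy $S(i|A)$ in $\bar\rho$. Let $b_j$ be its average in $\rho_m$, taken also over $m$. The increments of $\bar\chi$ are $\Delta_j=a_j-b_j$.

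By strong subadditivity, both sequences are nonincreasing, and they are at most $s$. Weak monotonicity says that $S(i|A)+S(i|B)\ge0$ when $B$ is the complement of $A\cup\{i\}$. Therefore

$$b_j+b_{n+1-j}\ge0, \tag{3}$$

with equality for a pure scheme.

We have $b_1\le s-u_0$. For $1\le t<n$, the difference $b_t-b_{t+1}$ is nonnegative and equals $(a_t-a_{t+1})+\Delta_{t+1}-\Delta_t$. It is thus at least $u_t$. Hence $b_j\le s-T_j$, and (3) gives $s\ge\sigma(\bar\chi)$.

For a pure scheme, equality in (3) gives

$$b_t-b_{t+1}=b_{n-t}-b_{n-t+1}\ge\max(u_t,u_{n-t}).$$

Summing over $1\le t<n$ and using $b_n=-b_1$ yields

$$s\ge u_0+b_1\ge u_0+\frac12\sum_{t=1}^{n-1}\max(u_t,u_{n-t})=\sigma_{\rm pure}(\bar\chi).$$

Finally, by (3), the $b_j$ with $t<j\le n-t$ have a nonnegative sum. Since they are nonincreasing, so does each initial segment of them. Every other $b_j$ is at least $-s$, again by (3). Thus

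$$\sum_{j=t+1}^r(a_j-b_j)\le s(r-t)+s\bigl(r-\max(t,n-t)\bigr)^+=sK(n,t,r).\qquad\square$$

The next lemma places two classical ramp schemes on one qudit per participant. It is an instance of the randomized encoding of [15].

**Lemma 7** *Let $D_0\subset\dots\subset D_n=\mathbf F_p^n$ be linear spaces with $\dim D_j=j$, and let $D'_j$ be the Euclidean dual of $D_{n-j}$. Suppose that $0\le t\le r\le n$, $0\le t'\le r'\le n$ and $t+t'\ge n$. There is a scheme with $p$-dimensional shares and $p^{r-t+r'-t'}$ secrets such that*

$$\frac{\chi(A)}{\log p}=\dim P_AD_r-\dim P_AD_t+\dim P_AD'_{r'}-\dim P_AD'_{t'}. \tag{4}$$

*It is pure if $t+t'=n$.*

**Proof** The space $C_{\max}=D_t\times D'_{n-t}$ equals its symplectic dual, and

$$C_{\max}\subseteq C_0:=D_t\times D'_{t'}\subseteq C_1:=D_r\times D'_{r'}.$$

The secret is a coset in $C_1/C_0$. The dealer picks $(\mathbf a|\mathbf b)$ uniformly from it and distributes $X(\mathbf a)Z(\mathbf b)|\xi\rangle$.

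By (∗), $\chi(A)$ is the classical mutual information between the secret and $P_A(\mathbf a|\mathbf b)\bmod P_AC_{\max}$. This equals $(\dim P_AC_1-\dim P_AC_0)\log p$. If $t+t'=n$, then $C_0=C_{\max}$, so the state does not depend on the dealer's choice. $\square$

**Proof** (Theorem 3) The lower bounds follow from Lemma 6, because both formulas are positively homogeneous in $\Phi$.

For the construction, call a pair $(t,r)$ with $t\le r$ a *layer starting at $t$*, and put

$$w_{t,r}(x)=\min(x,r)-\min(x,t).$$

A layer $(t,t)$ is *empty*. In Lemma 7, take $p\ge n$ and let the $D_j$ be nested Reed–Solomon codes. These codes and their duals are MDS, so (4) becomes $w_{t,r}(|A|)+w_{t',r'}(|A|)$. Holevo information is additive when independent secrets are shared independently. It therefore suffices to split a multiple of $\Phi$ into layers and to pair them.

Choose a positive integer $\kappa$ such that all $\kappa\Delta_j$ are even integers. For each integer $h\ge1$, split $\{j:\kappa\Delta_j\ge h\}$ into maximal intervals $\{t+1,\dots,r\}$, and take one layer $(t,r)$ for each interval. The functions $w_{t,r}$ of these layers sum to $\kappa\Phi$. Exactly $\kappa u_t$ of the layers start at $t$.

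Let $M=\kappa\sigma(\Phi)$, which is an integer. There are $\kappa T_n\le2M$ layers. Add empty layers $(n,n)$ until there are $2M$, and sort the starting points as $t_1\le\dots\le t_{2M}$. Pair layer $l$ with layer $2M+1-l$.

Suppose that $t_l+t_{2M+1-l}\le n-1$, and put $j=t_l+1$. At least $l$ nonempty layers start before $j$, and at least $2M+1-l$ start before $n+1-j$. Then $\kappa(T_j+T_{n+1-j})\ge2M+1$, which contradicts the choice of $M$. Hence Lemma 7 applies to every pair. We have shared $\kappa$ symbols with $M$ qudits per participant.

For a pure scheme, pair layers starting at $t$ with layers starting at $n-t$, adding empty layers as needed. This takes $\kappa\max(u_t,u_{n-t})$ pairs for each $t<n/2$, and a further $\kappa u_{n/2}/2$ pairs if $n$ is even. The total is $\kappa\sigma_{\rm pure}(\Phi)$. $\square$

## 4 Ramp schemes with 1-qubit shares

The construction of Sect. 3 needs shares that grow with $n$. In this section each share is one qubit, and we allow a small error.

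### 4.1 Optimal size of the secret

**Theorem 8** *Let $0\le t<r\le n$, $0<\varepsilon<1/2$ and $\lambda=\lceil\log(1/\varepsilon)\rceil$.*

1. *Every $(t,r,\varepsilon)$-scheme with 1-qubit shares satisfies $(1-2\varepsilon)k\le K(n,t,r)+3$.*
2. *Suppose that $t+r\ge n$ or $t\ge\log n$. Such a scheme exists for every positive integer $k\le K(n,t,r)-3\lambda-13$. If $t+r\ge n$, it has an explicit encoder of polynomial size.*
3. *If $t\le n/2-\lambda-2$, there is an explicit pure $(t,n,\varepsilon)$-scheme with 1-qubit shares, $k=n$ and exact reconstruction. Its encoder and decoder have $O(n^3)$ gates.*

Consequently, for $t/n\to\tau$ and $r/n\to\varrho$ with $0<\tau<\varrho\le1$, the optimal rate $k/n$ with vanishing error is

$$\max\{\varrho-\tau,\ 2\varrho-\max(1,2\tau)\}.$$

This exceeds the rate $\varrho-\tau$ of 1-bit shares [12] exactly when $\tau+\varrho>1$.

**Example 9** A 1000-bit secret can be stored in 1000 qubits so that every set of 458 participants is $2^{-40}$-forbidden.

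### 4.2 Construction by character sums

Identify $\mathbf F_2^N$ with the field $\mathbf F_{2^N}$ by a basis, and let $\operatorname{tr}$ be the trace to $\mathbf F_2$. For $\alpha\ne0$ define

$$|\psi_\alpha\rangle=2^{-N/2}\sum_x(-1)^{\operatorname{tr}(\alpha x^7)}|x\rangle .$$

**Lemma 10** *Let $P$ be a Pauli operator on $N$ qubits. If $P\neq I$, then $|\langle\psi_\alpha|P|\psi_\alpha\rangle|\le4\cdot2^{-N/2}$. If $\alpha\ne\alpha'$, then $|\langle\psi_\alpha|P|\psi_{\alpha'}\rangle|\le6\cdot2^{-N/2}$.*

**Proof** Up to a phase, $P|x\rangle=(-1)^{\operatorname{tr}(bx)}|x+a\rangle$ for some $a,b$. The modulus to be bounded is $2^{-N}|\sum_x(-1)^{\operatorname{tr}f(x)}|$, where

$$f(x)=\alpha(x+a)^7+\alpha'x^7+bx.$$

By Weil's bound [11, Theorem 5.38], the sum has modulus at most $(e-1)2^{N/2}$ when $f$ has odd degree $e$.

If $\alpha\ne\alpha'$, the degree is 7. If $\alpha=\alpha'$ and $a\ne0$, then $f=\alpha ax^6+\alpha a^2x^5+\cdots$. Replacing $\alpha ax^6$ by $(\alpha a)^{1/2}x^3$ preserves the trace and leaves degree 5. If $\alpha=\alpha'$, $a=0$ and $b\ne0$, the sum vanishes. $\square$

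**Proof** (Theorem 8) Part 1 follows from (2) and Lemma 6 with $s=1$.

*Marginals.* Let $B$ be a set of qubits of $|\psi_\alpha\rangle$, and put $d=2^{|B|}$. Expanding the reduced state in Pauli operators and applying Lemma 10 gives

$$\|\psi_\alpha^B-I/d\|_2^2\le16d\,2^{-N},\qquad\text{hence}\qquad\|\psi_\alpha^B-I/d\|_1\le2^{|B|+2-N/2}. \tag{5}$$

*Part 3.* Take $N=n$, and encode $m\in\mathbf F_2^n$ as $Z(m)|\psi_1\rangle$. These states are orthonormal because all amplitudes of $|\psi_1\rangle$ have the same modulus. Each satisfies (5), so sets of size $t$ are $\varepsilon$-forbidden.

The Boolean function $\operatorname{tr}(x^7)=\operatorname{tr}(x\cdot x^2\cdot x^4)$ has degree at most three. The encoder is therefore a layer of Hadamard gates followed by $O(n^3)$ gates $Z$, $CZ$ and $CCZ$. The decoder is its inverse.

*Part 2 for $t+r\ge n$.* Here $K=2r-\max(n,2t)$. Take $N=\max(n,2t+2\lambda+4)$, so that the hypothesis on $k$ implies $k\le2r-N-\lambda-9$. Assign distinct nonzero field elements $\alpha_m$ to the secrets. The dealer prepares $|\psi_{\alpha_m}\rangle$, distributes $n$ qubits and discards the rest. Secrecy follows from (5).

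Fix $A$ with $|A|=r$. Let $B$ consist of the other $N-r$ qubits, and put $d=2^{N-r}$ and $\eta=d^22^{-N}=2^{N-2r}$. Let $\Pi_m$ project onto the eigenspaces of $\rho_m^A$ with eigenvalue at least $1/(2d)$.

The states on $A$ and $B$ have the same nonzero eigenvalues. By (5), at most $64d^32^{-N}$ of the $d$ eigenvalues on $B$ are below $1/(2d)$. Thus $\operatorname{Tr}\rho_m^A(I-\Pi_m)\le32\eta$. For $m'\ne m$, Lemma 10 gives

$$\operatorname{Tr}\rho_m^A\Pi_{m'}\le2d\operatorname{Tr}\rho_m^A\rho_{m'}^A=2\sum_{P\text{ on }B}|\langle\psi_{\alpha_m}|P|\psi_{\alpha_{m'}}\rangle|^2\le72\eta .$$

By the Hayashi–Nagaoka inequality [7], the square-root measurement built from the $\Pi_m$ errs on $m$ with probability at most

$$2\operatorname{Tr}\rho_m^A(I-\Pi_m)+4\sum_{m'\ne m}\operatorname{Tr}\rho_m^A\Pi_{m'}\le2^{k+9}\eta\le\varepsilon .$$

*Part 2 for $t+r<n$.* Here $K=r-t$, and the usual classical random coding suffices. Give each secret $L=2^{t+2\lambda+5}$ independent uniform words of $\mathbf F_2^n$. The dealer distributes one of them at random. Since $t\ge\log n$, we have $L\varepsilon^2\ge32n$.

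Fix $m$ and a set of size $t$. The expected total variation distance of its view from uniform is at most $\frac12\sqrt{2^t/L}\le\varepsilon/4$. By McDiarmid's inequality, the distance exceeds $\varepsilon/2$ with probability at most $e^{-L\varepsilon^2/8}\le e^{-4n}$.

Next fix $m$, a set $A$ of size $r$, and the words of the other secrets. Each word of $m$ independently agrees on $A$ with one of those words with probability at most $2^{k-r}L\le\varepsilon/2$. By Hoeffding's inequality, more than $\varepsilon L$ of them do so with probability at most $e^{-4n}$.

There are at most $2\cdot4^n$ bad events, so some choice of words avoids them all. $\square$

### 4.3 Arbitrary uniform access functions

Theorem 3 has the following counterpart for 1-qubit shares.

**Theorem 11** *Fix a rational-valued uniform access function $\Phi$ on $n_0$ participants, and interpolate it linearly on $[0,n_0]$. For every $n$ divisible by a constant depending on $\Phi$, there is a scheme with 1-qubit shares and $k=n/(n_0\sigma(\Phi))$ such that*

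$$\max_A\bigl|\chi(A)-k\,\Phi(n_0|A|/n)\bigr|=O(\sqrt n).$$

*Conversely, if the left side is $o(n)$ for a sequence of schemes with 1-qubit shares and $n_0\mid n$, then $k\le n/(n_0\sigma(\Phi))+o(n)$.*

**Proof** For the converse, bundle the participants into $n_0$ equal groups and apply Lemma 6. For fixed $n_0$, the formula $\sigma$ is homogeneous and Lipschitz. Hence $n/n_0\ge k\sigma(\Phi)-o(n)$.

For the construction, take the $M=\kappa\sigma(\Phi)$ pairs of layers from the proof of Theorem 3, and let $Mn_0$ divide $n$. Partition the participants uniformly at random into $M$ groups of size $\nu=n/M$, one for each pair. In each group apply Lemma 7 with $p=2$, a uniformly random chain $D_0\subset\dots\subset D_\nu$, and the layer endpoints multiplied by $\nu/n_0$. The total secret length is $\kappa\nu/n_0=k$. Write $\omega$ for all these random choices and $\chi_\omega(A)\in[0,n]$ for the resulting information.

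Project a uniformly random $j$-dimensional binary space onto $a$ fixed coordinates. The expected size of the kernel is at most $1+2^{j-a}$. By Jensen's inequality, the expected dimension of the image is within 1 of $\min(j,a)$. The intersection of a fixed $A$ with a group has mean size $|A|\nu/n$ and variance at most $\nu/4$. Since each $w_{t,r}$ is 1-Lipschitz, (4) gives

$$\mathbf E_\omega\chi_\omega(A)=k\,\Phi(n_0|A|/n)+O(\sqrt n).$$

Draw $n^2$ independent values of $\omega$. By Hoeffding's inequality, their average of $\chi_\omega(A)$ differs from the expectation by more than $\sqrt n$ with probability at most $2e^{-2n}$. Fix a list that works for all $2^n$ sets.

The dealer uses a uniformly random member of this list and does not reveal which. That choice is independent of the secret and has entropy $2\log n$. Withholding it changes each Holevo information by at most $2\log n$. $\square$

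## 5 Gilbert–Varshamov-type condition as an exact limit

We keep 1-qubit shares and strengthen the adversary. She has a workspace and an index register with basis $|0\rangle,\dots,|n\rangle$, both initially independent of the shares and the secret. A *query* is a unitary $\sum_i|i\rangle\langle i|\otimes W_i$, where $W_i$ acts on the workspace and share $i$, and $W_0$ acts on the workspace only. Between queries she may operate freely on her own registers.

**Definition 12** A scheme is *$\varepsilon$-secure against $t$ queries* if, for every adversary making $t$ queries, her final states for different secrets are pairwise within trace distance $\varepsilon$.

A query can swap a share into the workspace. Hence this definition covers every set of $t$ participants, whether fixed or chosen adaptively. Reconstruction is required from all $n$ shares in the absence of an attack.

Let $\mathcal E$ be the set of Pauli operators of weight at most $t$, and put

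$$V=|\mathcal E|=\sum_{i=0}^t\binom ni3^i .$$

Up to the term $i=0$, this is the sum in the Gilbert–Varshamov-type condition [14, Theorem 25].

**Theorem 13** *Let $0<\varepsilon<1$, and consider schemes with $n$ 1-qubit shares.*

1. *If $k$ is a positive integer with*
$$k\le\min\{n,\ 2n-\log V-2\log(8n/\varepsilon)\},$$
*there is a scheme with exact reconstruction that is $\varepsilon$-secure against $t$ queries.*
2. *If a scheme is $\varepsilon$-secure against $t$ queries and the set of all participants is $\varepsilon$-qualified, then*
$$(1-2\varepsilon)k\le\min\{n,\ 2n-\log V\}+3.$$
3. *If, in part 2, $k=n$ and reconstruction is exact, then $\varepsilon\ge1-2^n/V$.*

For $t\le3n/4$ we have $\log V=nH(t/n)-O(\log n)$. This gives the asymptotic form.

**Corollary 14** *Let $0\le\tau\le3/4$. With vanishing error and reconstruction from all shares, the optimal rate against $\lfloor\tau n\rfloor$ queries is $\min\{1,2-H(\tau)\}$. For $k=n$, exact reconstruction and any fixed $\varepsilon\in(0,1)$, the largest tolerable number of queries is $\tau_*n+O(\log n)$.*

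**Remark 15** At $k=n$, the stabilizer schemes of [14] attain neither Theorem 8 nor Corollary 14. By Rains' shadow bound [17], a binary $C_{\max}$ contains a nonzero element of weight $\delta\le n/3+3$. The eigenvalue of the corresponding Pauli operator $P$ distinguishes two secrets with certainty.

A fixed set of $\delta$ participants can measure $P$. An adversary can do so with $\lceil\delta/2\rceil$ queries. She writes $P=P_1P_2$ with disjoint supports of size at most $\lceil\delta/2\rceil$, applies $P_1$ or $P_2$ controlled by a qubit in state $|+\rangle$, and measures that qubit in the $X$ basis.

For any fixed $\varepsilon\in(0,1)$, the asymptotically tolerable fractions at $k=n$ are therefore as follows.

| Adversary | Stabilizer schemes | Best scheme |
|---|---|---|
| Fixed set | at most $1/3$ | $1/2$ |
| Queries in superposition | at most $1/6$ | $\tau_*\approx0.1893$ |

The entry $1/2$ cannot be improved. With exact reconstruction, the $\rho_m$ form an orthonormal basis. Their marginals on $t$ qubits have rank at most $2^{n-t}$ and average to $I/2^t$, which forces $\varepsilon\ge1-2^{n-2t}$.

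To prove Theorem 13, associate with an operator $\rho$ the $V\times V$ matrix

$$G(\rho)_{P,Q}=\operatorname{Tr}(QP\rho),\qquad P,Q\in\mathcal E.$$

Below, $\|\cdot\|$ is the operator norm.

**Lemma 16** *If $\|G(\rho_m)-I\|\le\varepsilon$ for every $m$, the scheme is $\varepsilon$-secure against $t$ queries.*

**Proof** By purification, we may assume that the adversary starts in a pure state and acts unitarily. Each query is a sum of terms whose action on the shares is a Pauli operator of weight at most one. The whole attack is thus an isometry

$$\sum_{P\in\mathcal E}P\otimes|v_P\rangle,$$

where the $|v_P\rangle$ are vectors in her space. Taking the trace of the isometry condition gives $\sum_P\|v_P\|^2=1$.

Put $W=\sum_P|v_P\rangle\langle P|$, so that $\|W\|_2=1$. Her final state is $WG(\rho_m)W^\dagger$, and

$$\|WG(\rho_m)W^\dagger-WW^\dagger\|_1\le\|W\|_2^2\,\|G(\rho_m)-I\|\le\varepsilon .$$

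The triangle inequality completes the proof. $\square$

**Lemma 17** *Let $\Pi$ be a Haar-random projector of rank $L$ on $n$ qubits. Put $D=2^nL$ and assume $V\le D$. For every positive even integer $q$,*

$$\mathbf E\operatorname{Tr}\bigl(G(\Pi/L)-I\bigr)^q\le q!\,V\,(V/D)^{q/2}.$$

**Proof** Let $\Gamma$ be a $2^n\times L$ matrix of independent standard complex Gaussian variables, and realize $\Pi$ as the projector onto its column space. By unitary invariance, $\mathbf E[\Gamma\Gamma^\dagger/D\mid\Pi]=\Pi/L$. The map $X\mapsto\operatorname{Tr}X^q$ is convex on Hermitian matrices. By Jensen's inequality, it suffices to prove the bound for $\Gamma\Gamma^\dagger/D$.

View $\Gamma$ as a vector $g\in\mathbf C^D$. With indices modulo $q$ and $M_j=P_{j+1}P_j\otimes I_L$,

$$\operatorname{Tr}\bigl(G(\Gamma\Gamma^\dagger/D)-I\bigr)^q=D^{-q}\sum_{P_1,\dots,P_q\in\mathcal E}\ \prod_{j=1}^q\bigl(g^\dagger M_jg-\operatorname{Tr}M_j\bigr).$$

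By Wick's formula, the expectation of the product is a sum over permutations $\pi$ of $\{1,\dots,q\}$ without fixed points. The term of $\pi$ is the product, over its cycles, of $\operatorname{Tr}(M_jM_{\pi(j)}\cdots)$. Such a trace has modulus $D$ if the operator is a scalar, and vanishes otherwise.

Fix $\pi$ with $c$ cycles, so that $c\le q/2$. Form a multigraph whose vertices are the cycles. For each $j$, join the cycle containing $j-1$ to the cycle containing $j$ by an edge labelled $P_j$. These edges form a closed walk through all vertices, so the multigraph is connected.

The term of $\pi$ is nonzero only if, at each vertex, the incident labels multiply to a scalar, with loops counted twice. Choose a spanning tree. Once the other $q-c+1$ labels are fixed, these conditions determine the labels on the tree, one leaf at a time. Hence $\pi$ contributes in modulus at most

$$D^{-q}D^cV^{q-c+1}=V(V/D)^{q-c}\le V(V/D)^{q/2}.$$

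There are at most $q!$ permutations. $\square$

**Proof** (Theorem 13) *Part 1.* Let $L=2^{n-k}$, and let $U$ be a Haar-random unitary on $n$ qubits. Encode $m$ as

$$\rho_m=U\bigl(|m\rangle\langle m|\otimes I_L/L\bigr)U^\dagger .$$

The supports are orthogonal, so reconstruction is exact. The hypothesis implies $V\le2^{2n-k}$, so Lemma 17 applies. Take $q=4n$. Since $2^kV\le8^n\le2^q$,

$$\mathbf E\sum_m\|G(\rho_m)-I\|^q\le(2q)^q\bigl(V2^{k-2n}\bigr)^{q/2}\le\varepsilon^q .$$

Some $U$ therefore satisfies the hypothesis of Lemma 16.

*Part 2.* The adversary prepares $V^{-1/2}\sum_{P\in\mathcal E}|P\rangle$ and applies $P$ to the shares, controlled by this register. This takes $t$ queries, one for each possible nonidentity factor. Her final state is $\Lambda(\rho_m)$, where $\Lambda(\rho)=G(\rho)/V$ is a quantum channel with $\Lambda(I/2^n)=I/V$.

Monotonicity of relative entropy gives

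$$\log V-S(\Lambda(\bar\rho))\le n-S(\bar\rho). \tag{6}$$

Purify $\rho_m$ by a reference system. After the attack, her entropy equals the joint entropy of the reference and the $n$ shares. Subadditivity gives

$$S(\Lambda(\rho_m))\le S(\rho_m)+n. \tag{7}$$

By (6) and (7), her Holevo information is at least

$$\chi(\{1,\dots,n\})+\log V-2n.$$

Now (2) yields $(1-2\varepsilon)k\le2n-\log V+3$. The other bound follows from (2) and $\chi(\{1,\dots,n\})\le n$.

*Part 3.* The $2^n$ states $\rho_m$ have orthogonal supports in dimension $2^n$. They are therefore pure and average to $I/2^n$. Each $\Lambda(\rho_m)$ is purified by the $n$ shares, so it has rank at most $2^n$. Its trace distance from the average $I/V$ is then at least $1-2^n/V$. By convexity, that distance is at most $\varepsilon$. $\square$

## 6 Conclusion

We determined the minimum share size for every rational-valued uniform access function, and showed that stabilizer schemes attain it when shares may be large. For 1-qubit shares we found the optimal asymptotic rates with vanishing error, both against fixed sets and, with reconstruction from all shares, against queries in superposition. When $n$ bits are stored in $n$ qubits, the tolerable fractions are $1/2$ and $\tau_*$, and stabilizer schemes fall short of both.

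The results for 1-qubit shares allow a nonzero error. They do not decide whether more than a fraction $\tau_*$ of the participants can be made exactly forbidden when $k=n$. The scheme of Theorem 13 is not explicit, and the decoder of Theorem 8, part 2, is not known to be efficient. The optimal rate against queries in superposition also remains open when a fixed fraction of the shares may be missing at reconstruction.
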